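# The Best Color Class Is Nearly Optimal for Neighborhood-Aware Graph Labeling, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

In Neighborhood-Aware Graph Labeling (NAGL), each vertex of a graph $G$ takes one of $L$ labels and earns a reward determined by the labels in its closed neighborhood. For nonnegative rewards, Shahverdikondori, Elahi, Thiran and Kiyavash turn a proper $q$-coloring of $G^2$ into approximation ratio $q$ by optimizing a single color class. We show that this ratio can be lowered only by a vanishing additive amount. Unless $\mathsf P=\mathsf{NP}$, every polynomial-time algorithm has ratio at least $q-O(1/q)$ for fixed $L\ge q$, and at least $q-O(\log^2 q/q)$ for binary labels. We complement this with an algorithm of ratio $q-1/(7q)$. More generally, fix the maximum degree $\Delta$ and let $\Delta<q\le\Delta^2+1$ and $L\ge q$. Unless $\mathsf P=\mathsf{NP}$, the largest fraction of the optimum that can be guaranteed in polynomial time is $1/q+\Theta(q/\Delta^4)$. The reduction is deterministic and produces bipartite graphs with explicit $\{0,1\}$ reward tables.

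## 1 Introduction

When an objective is a sum of overlapping nonnegative terms, a simple way to approximate it is to split the terms into $q$ groups without internal overlaps and optimize the best group. This gives up on all the other groups, so one would expect a more careful algorithm to do noticeably better.

We examine this expectation for the Neighborhood-Aware Graph Labeling (NAGL) problem of Shahverdikondori, Elahi, Thiran and Kiyavash [14]. An instance consists of a graph $G=(V,E)$, a set of $L$ labels, and a reward function $f_v$ on each closed neighborhood $N[v]$. The task is to maximize $F(x)=\sum_v f_v(x_{N[v]})$ over labelings $x$. The problem is the optimization step in algorithms for bandits with network interference [1, 7], where rewards are typically nonnegative and degrees are small.

In this regime, [14, Section 5] obtains a $1/q$ fraction of the optimum from any proper $q$-coloring of the squared graph $G^2$. The inapproximability results of [14] use unbounded degrees, and do not say whether this guarantee can be improved. We show that it is optimal not only in its order of growth, but also in its leading constant. For large label sets we also determine the order of the second term.

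NAGL contains bounded-degree constraint satisfaction problems (CSPs), and the closest earlier lower bounds concern those problems. For CSPs in which every variable has degree at most $d$, randomized reductions give hardness factors of about $d/2$ at arity two [8, 10] and about $(1-3/k)d$ at constant arity $k$ [9]. Our question requires much finer control, since the relative error in the hardness factor must be $O(1/q^2)$.

Appendix A compares the results and credits the techniques we use. Two auxiliary lemmas are proved in Appendix B.

**Contributions.** Let the rewards be nonnegative, let $G$ have maximum degree at most $\Delta$, and let a proper $q$-coloring of $G^2$ be given. The parameters $L\ge2$ and $2\le\Delta<q\le\Delta^2+1$ are fixed.

- Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm guarantees a fraction of the optimum larger than
$$\frac1q+C\,\lceil\log_L q\rceil^2\,\frac{q}{\Delta^4},$$
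where $C$ is an absolute constant (Theorem 9). The constant is large, so the bound is informative only for large $\Delta$.
- We give a deterministic algorithm that guarantees the fraction $\frac1q+\frac{q}{6\Delta^4}$ (Theorem 10). Like the algorithm of [14], it takes time $L^{\Delta+1}$ times a polynomial.
- Consequently, for $L\ge q$ and unless $\mathsf P=\mathsf{NP}$, the optimal ratio is $q-\Theta(q^3/\Delta^4)$. Without a separate degree bound it is $q-\Theta(1/q)$ (Corollary 11). For smaller label sets, our bounds on the subtracted term differ by a factor $O(\log^2q)$.

## 2 Preliminaries and problem setup

We write $[m]=\{1,\dots,m\}$ and $\mathrm{OPT}=\max_xF(x)$. All rewards are nonnegative. A *$\rho$-approximation* always returns a labeling of value at least $\rho\cdot\mathrm{OPT}$, and its *ratio* is $1/\rho$. Expectations over finite sets are uniform.

Two distinct vertices are adjacent in $G^2$ if their closed neighborhoods in $G$ intersect. Thus a coloring is proper on $G^2$ exactly when it is injective on every closed neighborhood of $G$.

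**Definition 1 (Colored instance).** A *$(\Delta,q)$-colored instance* is an instance of NAGL on a graph $G$ of maximum degree at most $\Delta$, together with a proper coloring $\psi:V\to[q]$ of $G^2$.

Such a coloring forces all degrees to be at most $q-1$, and greedy coloring needs at most $\Delta^2+1$ colors. We therefore work in the range
$$2\le\Delta<q\le\Delta^2+1. \tag{1}$$

A *Label Cover* instance consists of a bipartite graph on $A\cup B$, alphabets $\Sigma$ for $A$ and $\Sigma'$ for $B$, and a projection $\pi_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. An edge is satisfied if the value of $a$ projects to the value of $b$. We use the following form of the PCP and parallel repetition theorems.

**Theorem 2 (Label Cover [3, 12]; regular form from [4]).** There is an absolute constant $c_0$ such that, for every fixed $\delta\in(0,1/2]$, a 3-CNF formula $\varphi$ can be mapped in polynomial time to a Label Cover instance with the following properties.

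- The graph is biregular, its degrees depend only on $\delta$, and $|\Sigma|\le\delta^{-c_0}$.
- If $\varphi$ is satisfiable, some assignment satisfies all edges.
- Otherwise, every assignment satisfies at most a $\delta$ fraction of the edges.

We also use explicit expanders [2, Chapter 21]. For every fixed $\theta>0$, one can construct in polynomial time, on any given number of vertices, a regular multigraph whose degree depends only on $\theta$ and whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\theta,\theta]$.

Throughout, $g=2^{17}$ and $k=g^3$. These values satisfy $2\sqrt{3/g}\le0.01$.

## 3 Computational hardness of NAGL with a given coloring

The reduction has three steps.

1. We build a CSP with $q$ classes of constraints. On unsatisfiable inputs, the members of any large set of constraints can be satisfied only by giving mostly different values to their shared variables.
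2. We require agreement between certain pairs of constraints from different classes, selected by a grid. This leaves room for one class and very little else.
3. We enforce these agreements with a bounded-degree graph whose square is $q$-colored.

### 3.1 A CSP whose constraints must disagree

Call maps $\tau_1,\dots,\tau_g$ on a finite set $\Omega$ *nearly independent* if
$$\mathbb E[ff']\le\mathbb E f\cdot\mathbb E f'+\frac{\mathbb E f+\mathbb E f'}{g}$$
whenever $f,f':\Omega\to[0,1]$ are functions of $\tau_s$ and $\tau_{s'}$, respectively, with $s\ne s'$. The next two lemmas are proved in Appendix B.

**Lemma 3 (Sampling).** Let $\tau_1,\dots,\tau_g$ be nearly independent on $\Omega$, let $U\subseteq\Omega$ have density $\alpha$, and put $f_s=\mathbb E[\mathbf 1_U\mid\tau_s]$. Then
$$\frac1g\sum_s\mathbb E f_s^2\le\alpha^2+\alpha\sqrt{3/g}.$$

**Lemma 4 (Expanding maps).** Let $q\ge2$, $p\ge16g^2$, $M\ge qg$ and $d=qp$. There are maps $\tau_1,\dots,\tau_g:[q]\times[p]\times[M]\to[M]$ such that:

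- (a) every $\tau_s(i,t,\cdot)$ is a permutation of $[M]$;
- (b) for each $i$, the $g$ maps $\tau_s(i,\cdot,\cdot)$ are nearly independent on $[p]\times[M]$;
- (c) $\sum_s|\tau_s(U)|\ge(g-2)|U|$ for every set $U$ with $|U|\le M/(2^{g+6}d)$.

A *selection* in a CSP is a set $S$ of constraints together with, for each $e\in S$, an assignment $\sigma_e$ to the variables of $e$ that satisfies $e$. These assignments need not agree with one another. For a variable $z$, let $\kappa_z(S)$ be the number of distinct values $\sigma_e(z)$ among the constraints $e\in S$ containing $z$. Every subset of a selection is again a selection.

**Lemma 5 (3-SAT to a CSP with disagreement).** There is an absolute integer $c\ge1$ with the following property. For fixed $q\ge2$ and $p\ge16g^2$, a 3-CNF formula $\varphi$ can be mapped in polynomial time to a CSP over an alphabet $\Sigma$ with $|\Sigma|\le(qp)^c$.

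Its variables form $k$ parts of a common size $N$, and each constraint contains one variable from each part. Its constraints form classes $\mathcal E_1,\dots,\mathcal E_q$, and each variable lies in exactly $p$ constraints of each class. In particular, $|\mathcal E_i|=pN$. Moreover:

- **(Completeness)** If $\varphi$ is satisfiable, so is the CSP.
- **(Mixing)** For $U\subseteq\mathcal E_i$, put $\mu(U)=|U|/(pN)$ and $\mu_z(U)=|\{e\in U:z\in e\}|/p$. Then
$$\mathbb E_z\,\mu_z(U)^2\le\mu(U)^2+0.01\,\mu(U). \tag{2}$$
- **(Soundness)** If $\varphi$ is unsatisfiable, every selection $S$ satisfies
$$\mathbb E_z\,\kappa_z(S)\ge0.99\left(\frac{|S|}{N}-1\right). \tag{3}$$

*Proof.* Put $d=qp$, $\Lambda=2^{g+6}d^2$ and $\delta=1/(g^3\Lambda^2d)$, and apply Theorem 2. The alphabet $\Sigma$ has size at most $d^c$ for an absolute integer $c$. Let $X$ be an expander on $B$ with $\theta=1/g$.

*Construction.* A *seed* consists of:

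- a vertex $b_0\in B$, and $g$ choices of an edge of $X$ leaving $b_0$, with endpoints $b_1,\dots,b_g$;
- for each *position* $(r,j)\in[g]^2$, a Label Cover neighbor $a_{rj}\in A$ of $b_r$;
- a dummy index in $[pqg]$.

Repetitions are allowed. By regularity, the number of seeds with $a_{rj}=a$ is the same for all $(r,j,a)$. It equals $pM$ for an integer $M\ge qg$ that does not depend on $\varphi$. For each $(r,j,a)$, identify these seeds with $[p]\times[M]$. Since $q,p,M$ are constants, the maps of Lemma 4 can be found by exhaustive search.

The variables are the tuples $(r,j,a,s,y)\in[g]^2\times A\times[g]\times[M]$. The triple $(r,j,s)$ determines the part, so $N=|A|M$ and there are $pN$ seeds.

The class $\mathcal E_i$ has one constraint for each seed. Suppose that the seed is identified with $(t,y)$ at $(r,j,a_{rj})$. Then at position $(r,j)$ the constraint contains the $g$ variables
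$$\bigl(r,j,a_{rj},s,\tau_s(i,t,y)\bigr),\qquad s\in[g].$$
It requires these variables to have a common value $\sigma_{rj}\in\Sigma$. It also requires, for each $r$, that the projections $\pi_{a_{rj}b_r}(\sigma_{rj})$ agree for all $j$.

The degree condition follows from Lemma 4(a). For completeness, give each variable $(r,j,a,s,y)$ the value of $a$ in a satisfying Label Cover assignment.

*Mixing.* For fixed $j$, the maps $a_{1j},\dots,a_{gj}$ are nearly independent on the set of seeds. To see this, take $f,f':A\to[0,1]$, and let $\tilde f,\tilde f':B\to[0,1]$ be their averages over Label Cover neighborhoods. For $r\ne r'$, the vertices $a_{rj}$ and $a_{r'j}$ are independent given $b_0$. Writing $X$ also for the normalized adjacency operator, we get
$$\operatorname{Cov}\bigl(f(a_{rj}),f'(a_{r'j})\bigr)=\operatorname{Cov}(X\tilde f,X\tilde f')\le g^{-2}\sqrt{\mathbb E f\cdot\mathbb E f'}\le\frac{\mathbb E f+\mathbb E f'}g .$$

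Regard $U\subseteq\mathcal E_i$ as a set of seeds, and let $\alpha_{rja}$ be its density among the seeds with $a_{rj}=a$. Lemma 3 gives
$$\mathbb E_{r,j,a}\,\alpha_{rja}^2\le\mu(U)^2+\mu(U)\sqrt{3/g}.$$
For fixed $(r,j,a)$, Lemmas 3 and 4(b) give
$$\mathbb E_{s,y}\,\mu_{(r,j,a,s,y)}(U)^2\le\alpha_{rja}^2+\alpha_{rja}\sqrt{3/g}.$$
The numbers $\alpha_{rja}$ average to $\mu(U)$, so (2) follows.

*Soundness.* Fix a selection $S$. We may assume $|S|\ge N$. The *bucket* $(r,j,a,\sigma)$ is the set of constraints in $S$ with $a_{rj}=a$ and $\sigma_{rj}=\sigma$. Call it *large* if it has more than $M/(2^{g+6}d)$ members, and *small* otherwise. Let $\mathcal L_{rj}(a)$ be the set of values $\sigma$ whose bucket is large. Exactly $dM$ constraints have $a_{rj}=a$, so $|\mathcal L_{rj}(a)|\le\Lambda$.

Fix $r$ and $j\ne j'$. Let $\xi$ be the fraction of seeds for which $\mathcal L_{rj}(a_{rj})$ and $\mathcal L_{rj'}(a_{rj'})$ contain values with the same projection to $b_r$. Give each $a\in A$ a random value from $\mathcal L_{rj}(a)$. Give each $b\in B$ the projection of a random value from $\mathcal L_{rj'}(a')$, where $a'$ is a random neighbor of $b$. When a list is empty, use an arbitrary value. This assignment satisfies at least a $\xi/\Lambda^2$ fraction of the edges in expectation, so $\xi\le\Lambda^2\delta$.

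It follows that at most $g^3\Lambda^2\delta\cdot dN=N$ constraints lie in two large buckets with the same $r$. Every other member of $S$ lies in at least $g(g-1)$ small buckets. By Lemma 4(c), a small bucket $(r,j,a,\sigma)$ of size $w$ gives the value $\sigma$ to at least $(g-2)w$ variables of the form $(r,j,a,\cdot,\cdot)$. Different buckets produce different variable–value pairs. Therefore
$$\sum_z\kappa_z(S)\ge g(g-1)(g-2)(|S|-N).$$
Dividing by $g^3N$ proves (3). ∎

### 3.2 Agreement along a grid

A *line* in $\mathbb Z_m^2$ is a level set of one of the three maps $u_1$, $u_2$ and $u_1+u_2$. We refer to the map as the *direction* of the line. Each line has $m$ points, and two lines of different directions meet in exactly one point.

Let $\Gamma$ be the graph on $[q]\times\mathbb Z_m^2$ in which $(i,u)$ and $(i',u')$ are adjacent if $i\ne i'$ and some line contains both $u$ and $u'$. The case $u=u'$ is included. We call $\{i\}\times\mathbb Z_m^2$ the $i$-th *layer*.

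**Lemma 6 (Distinct values on the grid).** Assign values to some vertices of $\Gamma$ so that adjacent assigned vertices have equal values. Let $\alpha_i$ be the fraction of layer $i$ that is assigned.

- (a) If $\kappa$ distinct values occur, then $(\kappa/m^2)^3\le\sum_i\alpha_i^2$.
- (b) If $\kappa$ distinct values occur outside layer $i$, and $h=1-\alpha_i$, then $\kappa\le12+m^2(h/4+3h^2)$.

*Proof.* (a) Choose one representative vertex for each value. The representatives are pairwise nonadjacent. Suppose that layer $i$ contains $w_im^2$ of them, lying on $r_i$ lines of the first direction and $s_i$ lines of the second. Then $w_im^2\le r_is_i$. No line is used by two layers, so $\sum_ir_i\le m$ and $\sum_is_i\le m$. Cauchy–Schwarz gives $\sum_i\sqrt{w_i}\le1$. By Hölder's inequality and $w_i\le\alpha_i$,
$$\frac{\kappa}{m^2}=\sum_iw_i\le\Bigl(\sum_i\sqrt{w_i}\Bigr)^{2/3}\Bigl(\sum_iw_i^2\Bigr)^{1/3}\le\Bigl(\sum_i\alpha_i^2\Bigr)^{1/3}.$$

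(b) Assume $\kappa\ge1$, and choose one representative outside layer $i$ for each of the $\kappa$ values. Being nonadjacent, they lie over distinct points of $\mathbb Z_m^2$.

Call a point $u$ a *hole* if $(i,u)$ is unassigned. There are $hm^2$ holes. If $u$ shares a line with each of two different representatives, then $u$ is a hole, because $(i,u)$ is adjacent to both.

Call a representative *alone* in a direction if its line in that direction contains no other representative. Since there are three directions, one of the following cases holds.

*Case 1: in each of two directions, at least $\kappa/3$ representatives are alone.* Choose $t=\lceil\kappa/3\rceil$ of them in each direction. Their lines cross in $t^2$ distinct points. At least $t(t-1)$ crossings involve two different representatives, and these are holes. Thus $t-1\le m\sqrt h$, and
$$\kappa\le3+3m\sqrt h\le12+m^2h/4 .$$

*Case 2: in each of two directions, fewer than $\kappa/3$ representatives are alone.* Then at least $\kappa/3$ representatives are alone in neither of these directions. A line containing two representatives consists entirely of holes, so each direction has at most $hm$ such lines. The representatives just counted lie at distinct crossings of these lines. Hence $\kappa\le3h^2m^2$. ∎

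Now apply Lemma 5 with $p=m^2$, where $m\ge4g$. For each variable $z$, identify the constraints containing $z$ with the vertices of $\Gamma$, sending those of $\mathcal E_i$ to layer $i$. Call a selection *grid-consistent* if $\sigma_e(z)=\sigma_{e'}(z)$ whenever two of its constraints $e,e'$ are adjacent in the copy of $\Gamma$ at $z$.

Any selection inside one class is grid-consistent, and a class has $m^2N$ members. The next lemma shows that mixing classes gains very little.

**Lemma 7 (One class and little more).** If $\varphi$ is unsatisfiable, every grid-consistent selection $S$ has $|S|\le(m^2+14)N$.

*Proof.* Assume $|S|\ge pN$. We first find a class that lies almost entirely in $S$. Take $S'\subseteq S$ with $|S'|=pN$, and put $S'_i=S'\cap\mathcal E_i$, so that $\sum_i\mu(S'_i)=1$. By (3),
$$\mathbb E_z\kappa_z(S')\ge0.99(p-1)\ge0.98p.$$
Jensen's inequality, Lemma 6(a) and (2) now give
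$$0.94\le\mathbb E_z\Bigl(\frac{\kappa_z(S')}p\Bigr)^3\le\sum_i\mathbb E_z\,\mu_z(S'_i)^2\le\sum_i\mu(S'_i)^2+0.01\le\max_i\mu(S'_i)+0.01 .$$
Hence some class $i$ satisfies $h:=\mu(\mathcal E_i\setminus S)\le0.07$.

We next bound $T=S\setminus\mathcal E_i$. Put $h_z=\mu_z(\mathcal E_i\setminus S)$. Then $\mathbb E_zh_z=h$, and (2) gives $\mathbb E_zh_z^2\le0.08h$. Apply (3) to $T$, and Lemma 6(b) at every variable:
$$0.99\Bigl(\frac{|T|}N-1\Bigr)\le\mathbb E_z\kappa_z(T)\le12+p\Bigl(\frac h4+0.24h\Bigr).$$
Thus $|T|\le(14+ph)N$. Since $|S\cap\mathcal E_i|=(1-h)pN$, we conclude that $|S|\le(p+14)N$. ∎

### 3.3 Inapproximability

Over each line, $\Gamma$ induces a complete $q$-partite graph with $m$ vertices per part. We cover this graph by cliques, each of which will be checked through common neighbors in $G$.

**Lemma 8 (Covering by partitions).** Let $P$ be a prime with $m\le P\le\Delta\le P^2$ and $4qm\le P\Delta$. There are $3P$ partitions of $[q]\times\{0,\dots,m-1\}$ such that:

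- (a) every block has at most $\Delta$ elements, and their first coordinates are distinct;
- (b) any two elements with distinct first coordinates share a block in some partition.

*Proof.* We have $P\lfloor P/m\rfloor\lfloor\Delta/P\rfloor\ge P\Delta/(4m)\ge q$. So we can name the indices $i\in[q]$ by distinct integer triples $(u,v,w)$ with
$$0\le u<P,\qquad0\le v<\lfloor P/m\rfloor,\qquad0\le w<\lfloor\Delta/P\rfloor .$$
For an element $(i,t)$, put $Y=vm+t<P$. Define $X\in\mathbb F_P$ by one of three rules: $X=u$, $X=u+v$ or $X=u+w$. For each rule and each $a\in\mathbb F_P$, partition the elements by the value of $Y+aX\in\mathbb F_P$.

Distinct elements with the same $i$ have the same $X$ and different $Y$, so they lie in different blocks. Within a block, the pair $(X,w)$ determines $Y$, then $v$ and $t$, and then $u$. A block therefore has at most $P\lfloor\Delta/P\rfloor\le\Delta$ elements.

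Since $u,v,w<P$, two different triples have $X\ne X'$ under some rule. Under that rule, the equation $Y+aX=Y'+aX'$ has a solution $a$. ∎

**Theorem 9 (Inapproximability given a coloring).** There is an absolute constant $C$ such that the following holds. Fix $L\ge2$ and $\Delta,q$ satisfying (1), and put $\beta=\lceil\log_Lq\rceil$. Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time $\rho$-approximation for $(\Delta,q)$-colored instances with $L$ labels for any
$$\rho>\frac1q+C\beta^2\frac q{\Delta^4}.$$
This holds even if $G$ is bipartite and the rewards are given as $\{0,1\}$-valued tables.

*Proof.* *Parameters.* With $c$ from Lemma 5, put
$$\ell=3c\beta,\qquad K=1296kc,\qquad y=\frac{\Delta^2}{4gK\beta},\qquad q'=\min\{q,\lfloor y\rfloor\}.$$
Since $\beta\le\lceil\log_2(\Delta^2+1)\rceil$, there is an absolute constant $\Delta_0$ such that $\Delta\ge\Delta_0$ implies $q'>\Delta$ and $\Delta\ge(54k\ell)^2$. Set $C=\max\{\Delta_0^4,64g^2K^2\}$. For $\Delta<\Delta_0$ the theorem concerns only $\rho>1$, so assume $\Delta\ge\Delta_0$.

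By Bertrand's postulate, there is a prime $P$ with $\Delta/(54k\ell)\le P\le\Delta/(27k\ell)$. Put $m=\lfloor P\Delta/(4q')\rfloor$. Since $P\Delta/(4q')\ge2\Delta^2/(K\beta q')\ge8g$, we have
$$m\ge\frac{\Delta^2}{K\beta q'}\ge4g. \tag{4}$$
Also $m\le P\le\Delta\le P^2$. Thus Lemmas 5, 7 and 8 apply with $q'$ classes and $p=m^2$. Since $|\Sigma|\le q^{3c}\le L^\ell$, we can encode the values in $\Sigma$ by distinct words of $\ell$ labels.

*Blocks.* Consider a CSP variable $z$ and a line of its grid. Apply Lemma 8 to the $q'm$ constraints over that line, using the class as the first coordinate. We say that the resulting blocks *belong to $z$*.

The *type* of a block records the part containing $z$, the direction of the line, and the index of the partition. There are $9kP$ types, and blocks of different types are treated as distinct. Every constraint lies in exactly one block of each type. Two constraints that are adjacent in the copy of $\Gamma$ at $z$ share a block belonging to $z$.

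*Graph and coloring.* Create a vertex of color $i$ for each constraint in $\mathcal E_i$. There are $27kP\ell\le\Delta<q'$ triples $(\text{type},t,s)$ with $t\in[\ell]$ and $s\in[3]$, so we can give them distinct colors from $[q']$.

For each block $Q$, each $t\in[\ell]$ and each $s\in[3]$, create a *hub* $(Q,t,s)$, and give it the color of the triple $(\text{type of }Q,t,s)$. Join the hub to every constraint of $Q$ whose color differs from its own.

The resulting graph $G$ is bipartite. A hub has at most $\Delta$ neighbors, and they have distinct colors by Lemma 8(a). A constraint has at most one neighbor for each triple, so it also has at most $\Delta$ neighbors, with distinct colors. Adjacent vertices have different colors. The coloring is therefore injective on closed neighborhoods, and the instance is $(\Delta,q)$-colored.

*Rewards.* Hubs have reward $0$. A constraint $e$ has reward $1$ if it has a satisfying assignment $\sigma_e$ with the following property: every adjacent hub $(Q,t,s)$ carries the $t$-th symbol of the word encoding $\sigma_e(z)$, where $Q$ belongs to $z$. Otherwise its reward is $0$. These tables have constant size. Let $W=q'm^2N$ be the number of constraints.

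*Completeness.* If $\varphi$ is satisfiable, label the hubs according to a satisfying assignment of the CSP. This shows that $\mathrm{OPT}=W$.

*Soundness.* Suppose that $\varphi$ is unsatisfiable, and fix a labeling. The constraints with reward $1$, together with their assignments $\sigma_e$, form a selection.

Let two of them, $e$ and $e'$, share a block $Q$ belonging to $z$. For each $t$, the three hubs $(Q,t,s)$ have distinct colors, so at least one is adjacent to both $e$ and $e'$. Hence $\sigma_e(z)=\sigma_{e'}(z)$. The selection is thus grid-consistent, and Lemma 7 gives
$$\frac{\mathrm{OPT}}W\le\frac1{q'}\Bigl(1+\frac{14}{m^2}\Bigr).$$
If $q'=q$, then by (4) this is at most $1/q+14K^2\beta^2q/\Delta^4$. If $q'<q$, then $q>y$ and $q'\ge y/2$, so it is at most
$$\frac2{q'}\le\frac4y\le\frac{4q}{y^2}=64g^2K^2\beta^2\frac q{\Delta^4}.$$
In both cases $\mathrm{OPT}<\rho W$. A $\rho$-approximation would therefore decide whether $\varphi$ is satisfiable. ∎

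## 4 Algorithm and upper bound

We now show that a term of order $q/\Delta^4$ can be gained. As in [14], we start from a color class. We then add a sparse set of vertices of other colors, and optimize each of them jointly with its neighbors in the class.

### 4.1 Adding stars to a color class

Let $H=G^2$ and $C_i=\psi^{-1}(i)$, and let $m_u$ be the maximum value of $f_u$. For $v\notin C_i$, let $A_i(v)$ be the set of $H$-neighbors of $v$ in $C_i$. Define the *gain*
$$\gamma_i(v)=\max_x\Bigl(f_v(x_{N[v]})+\sum_{u\in A_i(v)}f_u(x_{N[u]})\Bigr)-\sum_{u\in A_i(v)}m_u .$$
The vertices of $C_i$ have disjoint closed neighborhoods and $f_v\ge0$, so $\gamma_i(v)\ge0$.

Let $J_i$ be the graph on $V\setminus C_i$ in which distinct $v,v'$ are adjacent if they are adjacent in $H$ or if $A_i(v)\cap A_i(v')\ne\emptyset$. Put $p_i(v)=1/(\deg_{J_i}(v)+1)$.

**Algorithm.** Perform the following steps for every $i\in[q]$, and return the best labeling found.

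1. Scan $V\setminus C_i$ in nonincreasing order of $p_i(v)\gamma_i(v)$, and greedily build an independent set $I$ of $J_i$.
2. For each $v\in I$, label the closed neighborhoods of the vertices in $\{v\}\cup A_i(v)$ so as to attain the maximum in $\gamma_i(v)$.
3. For each remaining $u\in C_i$, label $N[u]$ so as to attain $m_u$. Label all other vertices arbitrarily.

**Theorem 10 (Improving on the best color class).** Let $\Delta,q$ satisfy (1). On $(\Delta,q)$-colored instances with nonnegative rewards, the algorithm returns a labeling $\hat x$ with
$$F(\hat x)\ge\Bigl(\frac1q+\frac q{6\Delta^4}\Bigr)\mathrm{OPT}.$$
If rewards can be evaluated in polynomial time, its running time is $L^{\Delta+1}$ times a polynomial in the input size.

*Proof.* Fix $i$. Consider the sets $\{v\}\cup A_i(v)$ for $v\in I$, together with the remaining singletons of $C_i$. They are disjoint, and no edge of $H$ joins two of them. Thus steps 2 and 3 never conflict, and the resulting labeling $x^{(i)}$ satisfies
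$$F(x^{(i)})\ge\sum_{u\in C_i}m_u+\sum_{v\in I}\gamma_i(v).$$

Charge each vertex of $I$ to itself, and each other vertex of $J_i$ to an earlier neighbor in $I$. A vertex $v\in I$ is charged by at most $1/p_i(v)$ vertices $v'$, each with $p_i(v')\gamma_i(v')\le p_i(v)\gamma_i(v)$. Therefore
$$\sum_{v\in I}\gamma_i(v)\ge\sum_{v\notin C_i}p_i(v)\gamma_i(v).$$

Let $f_v^\star$ be the reward of $v$ in a fixed optimal labeling. Then
$$\gamma_i(v)\ge f_v^\star-\sum_{u\in A_i(v)}(m_u-f_u^\star).$$
For each $u\in C_i$, the vertices $v$ with $u\in A_i(v)$ form a clique of $J_i$, so their values $p_i(v)$ sum to at most $1$. Since $m_u\ge f_u^\star$, the three inequalities combine to give
$$F(x^{(i)})\ge\sum_{u\in C_i}f_u^\star+\sum_{v\notin C_i}p_i(v)f_v^\star. \tag{5}$$

The graph $H$ has maximum degree at most $\Delta^2$. Hence $1/p_i(v)\le(\Delta^2+1)(|A_i(v)|+1)$ and $\sum_{i\ne\psi(v)}|A_i(v)|\le\Delta^2$. By Cauchy–Schwarz and (1),
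$$\sum_{i\ne\psi(v)}p_i(v)\ge\frac{(q-1)^2}{(\Delta^2+1)(\Delta^2+q-1)}\ge\frac{4q^2/9}{\frac54\Delta^2\cdot2\Delta^2}\ge\frac{q^2}{6\Delta^4}.$$
Averaging (5) over $i$ proves the guarantee.

It remains to compute $\gamma_i(v)$ and a maximizer. For each $u\in A_i(v)$, scan the labelings of $N[u]$ once, and record the best extension of every labeling of $N[u]\cap N[v]$. Then scan the labelings of $N[v]$. The recorded extensions are compatible because the sets $N[u]$ are disjoint. Each scan visits at most $L^{\Delta+1}$ labelings. ∎

### 4.2 Upper bound and tightness

Let $R(L,\Delta,q)$ be the infimum of the ratios attainable in polynomial time on $(\Delta,q)$-colored instances with $L$ labels and nonnegative rewards. The choice $\Delta=q-1$ imposes nothing beyond the coloring.

**Corollary 11 (The optimal ratio).** Assume $\mathsf P\ne\mathsf{NP}$. For $L\ge2$ and $\Delta,q$ satisfying (1),
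$$\frac{q^3}{8\Delta^4}\le q-R(L,\Delta,q)\le C\lceil\log_Lq\rceil^2\,\frac{q^3}{\Delta^4}.$$
For $q\ge3$ and $\Delta=q-1$,
$$\frac1{7q}\le q-R(L,q-1,q)\le\frac{6C\lceil\log_Lq\rceil^2}{q}.$$

*Proof.* Put $t=q^2/\Delta^4\le2$ and $\beta=\lceil\log_Lq\rceil$. Theorem 10 gives $R\le q-qt/(6+t)$. Theorem 9 gives $R\ge q/(1+C\beta^2t)\ge q-C\beta^2qt$. This proves the first display. For $\Delta=q-1$ we have $1/q^2\le t\le6/q^2\le1$, which proves the second. ∎

**Remark 12 (When the color class is enough).** Assume $\mathsf P\ne\mathsf{NP}$ and $L\ge q$, and let $q\to\infty$ within the range (1). The ratio $q$ of [14] is optimal up to a factor $1+o(1)$ exactly when $\Delta/q^{1/2}\to\infty$. It is optimal up to an additive $o(1)$ exactly when $\Delta/q^{3/4}\to\infty$.

## 5 Conclusion and open problems

Unless $\mathsf P=\mathsf{NP}$, a proper $q$-coloring of $G^2$ yields ratio $q-o(1)$ for NAGL with nonnegative rewards and nothing better, even with two labels. For $L\ge q$, the possible improvement over $q$ has order $1/q$, and order $q^3/\Delta^4$ under a degree bound.

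Two questions remain. For binary labels and $\Delta=q-1$, we place the improvement only between $\Omega(1/q)$ and $O(\log^2q/q)$. The logarithms come from writing each CSP value on $O(\log q)$ hubs, and we do not know whether they are needed. For large label sets, it would be interesting to find the constant in the term $\Theta(1/q)$.

## Appendix A Further discussion on related work

**Approximation of NAGL.** The problem and the color-class algorithm are due to [14]. That paper also proves $n^{1-\varepsilon}$-inapproximability on general $n$-vertex graphs, and gives an approximation scheme for nonnegative rewards on planar graphs of bounded degree. Our algorithm extends theirs. Its greedy step is the weighted form of the Caro–Wei bound; see [13].

**Bounded-degree CSPs.** Lee and Manurangsi [8] proved hardness $(1/2-o(1))d$ for 2-CSPs of degree $d$ under the Unique Games Conjecture, and Minzer and Zheng [10] removed the conjecture. Lee, Svensson and Thiery [9] proved hardness $d(k-3)/(k(1+\varepsilon))$ for constant arity $k$, degree $d$ and alphabet size $d$. These reductions are randomized and follow the subsampling method of Trevisan [15].

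Combined with a nearly optimal coloring of the constraints, [9] suggests a route to a factor $(1-\varepsilon)q$ for NAGL with large label sets. Theorem 9 replaces the loss $\varepsilon q$ by $O(1/q)$ when $L\ge q$ and $\Delta=q-1$. It also covers binary labels and uses a deterministic reduction.

**Techniques.** Querying several neighbors of one Label Cover vertex is a version of Feige's multi-prover system [4]. Replacing a variable by copies connected through an expander goes back to Papadimitriou and Yannakakis [11]. Lemmas 3 and 4 are standard second-moment and random-expander arguments; see [6] for background. Lemma 8 adapts the usual construction of transversal designs from affine planes. The new part of the argument is the combination of the distinct-value bound (3) with the grid inequalities of Lemma 6, which yields the additive error in Lemma 7.

## Appendix B Omitted proofs

### B.1 Proof of Lemma 3

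Put $\bar f=\frac1g\sum_sf_s$. Each $f_s$ takes values in $[0,1]$ and has mean $\alpha$, so its variance is at most $\alpha$. Near independence bounds each covariance by $2\alpha/g$. Hence $\operatorname{Var}\bar f\le3\alpha/g$. Since $\mathbb E f_s^2=\mathbb E[\mathbf 1_Uf_s]$, Cauchy–Schwarz gives
$$\frac1g\sum_s\mathbb E f_s^2=\alpha^2+\mathbb E\bigl[\mathbf 1_U(\bar f-\alpha)\bigr]\le\alpha^2+\sqrt{\alpha\cdot3\alpha/g}.\qquad∎$$

### B.2 Proof of Lemma 4

Choose all permutations $\tau_s(i,t,\cdot)$ independently and uniformly. Property (a) holds by construction. We show that each of (b) and (c) fails with probability less than $1/2$.

*Property (b).* Fix $i$, indices $s\ne s'$, and nonempty sets $X,Y\subseteq[M]$, and put $w=\max\{|X|,|Y|\}$. Let $Z$ count the pairs $(t,y)$ with $\tau_s(i,t,y)\in X$ and $\tau_{s'}(i,t,y)\in Y$. Then $Z$ is a sum of $p$ independent hypergeometric variables, and its mean is
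$$\nu=p|X||Y|/M\le pw^2/M.$$
The Chernoff bound applies to such sums [5]. For $a>0$ it gives
$$\Pr[Z\ge\nu+a]\le e^a(1+a/\nu)^{-\nu-a}\le(1+a/\nu)^{-a/2},$$
where the second step uses $\ln(1+u)\ge2u/(2+u)$ for $u\ge0$.

Put $\theta=4/\sqrt p\le1/g$ and $a=\theta pw$. Then $1+a/\nu\ge1+\theta M/w\ge(1+M/w)^\theta$, so the probability is at most $(1+M/w)^{-8w}$.

For a given $w$, there are at most $(eM/w)^{2w}\le(1+M/w)^{4w}$ pairs $X,Y$. Also $(1+M/w)^w\ge1+M$. A union bound over $i,s,s',w,X,Y$ therefore gives failure probability at most
$$qg^2M(1+M)^{-4}<1/2.$$
Outside this event, all $i$, $s\ne s'$, $X$ and $Y$ satisfy
$$\frac Z{pM}\le\frac{|X|}M\cdot\frac{|Y|}M+\frac1g\Bigl(\frac{|X|}M+\frac{|Y|}M\Bigr).$$
This is near independence for indicator functions. It extends to $[0,1]$-valued functions by writing $f=\int_0^1\mathbf 1[f>u]\,du$, and likewise for $f'$.

*Property (c).* Fix a set $U$ of size $w$, where $1\le w\le M/(2^{g+6}d)$. Reveal the $gw$ values $\tau_s(u)$ with $u\in U$ one at a time. Given the earlier values, each is uniform on at least $M-w\ge M/2$ possibilities. It therefore repeats an earlier value of the same map $\tau_s$ with probability at most $2w/M$.

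If $U$ violates (c), there are at least $2w$ repetitions. This has probability at most $2^{gw}(2w/M)^{2w}$. There are at most $(edM/w)^w$ sets of size $w$, so the total failure probability is at most
$$\sum_{1\le w\le M/(2^{g+6}d)}\Bigl(\frac{e\,2^{g+2}dw}{M}\Bigr)^w\le\sum_{w\ge1}\Bigl(\frac e{16}\Bigr)^w<\frac14.\qquad∎$$
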